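\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,array}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\hI}{\widehat{\mathcal I}}
\newcommand{\eb}{\varepsilon_{\rm bias}}
\newcommand{\ea}{\varepsilon_{\rm app}}
\newcommand{\proofend}{\hfill$\square$}

\title{A Short Convergence Proof for Neural Dual Critics\\ via a Bias-Weighted Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In reinforcement learning with general utilities, the goal is a concave functional of the occupancy measure. Naskar and Aggarwal proved that a natural actor-critic method with a multilevel neural dual critic converges globally at rate $\widetilde{\mathcal O}(T^{-1/2})$, up to approximation errors. We give a shorter, self-contained proof. It measures every random error in one norm, whose square is $T\|\E X\|^2+\E\|X\|^2$. The natural-gradient loop is a contraction in this norm, so a single scalar recursion replaces the separate analyses of its bias and second moment. The algorithm and the bound are unchanged, including the logarithm and the dependence on the discount factor and the approximation errors. The proof also allows a larger natural-gradient stepsize.
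\end{abstract}

\section{Introduction}

An expected discounted return is a linear function of the occupancy measure $\lambda_\theta$ of the policy. Objectives such as visitation entropy are not linear, and reinforcement learning with general utilities (RLGU) accommodates them by maximizing
\[
J(\theta)=F(\lambda_\theta)
\]
for a concave functional $F$ \citep{hazan2019,zhang2020}. The gradient of $J$ is an ordinary policy gradient for the unknown pseudo-reward $r_\theta=\nabla_\lambda F(\lambda_\theta)$.

\citet{naskar2026dual} learn this reward with a neural critic, reduce its bias by multilevel Monte Carlo (MLMC), and pass it to a stochastic solver for the natural policy gradient (NPG). Their Theorem~1 gives $\widetilde{\mathcal O}(\epsilon^{-2})$ sample complexity above an approximation floor. Its proof follows a small bias and a large second moment separately through the algorithm. The most involved stage is the NPG solver, where the two quantities require different arguments.

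We prove the same theorem with one estimate for each of the three loops of the algorithm. Two ideas make this possible.

\paragraph{Technical novelty: one norm for bias and noise.}
Over $T$ actor steps, a bias of size $T^{-1/2}$ costs as much as centered noise of size one. We therefore measure a random error $X$ by
\[
\cN(X)=\big(T\|\E X\|^2+\E\|X\|^2\big)^{1/2}.
\]
The solver multiplies its error by independent random matrices $0\preceq M\preceq I$. Because $M^2\preceq M$, a bound on $\E M$ alone makes this multiplication a contraction in $\cN$. The remaining terms are handled by the triangle inequality.

\paragraph{Technical novelty: keeping approximation error out of the solver.}
We compare the solver with the exact natural gradient for the critic's population target, rather than for the true pseudo-reward. Approximation error then enters only through a deterministic comparison of two vectors. This is what permits the use of one norm: $\cN$ would multiply a persistent offset by $\sqrt T$.

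\paragraph{Contributions:}
\begin{itemize}
\item We prove the main theorem of \citet{naskar2026dual} in full (Theorem~\ref{thm:main}), without invoking any of their lemmas or any outside convergence result. Table~\ref{tab:comparison} lists the steps that are removed.
\item The same proof covers NPG stepsizes up to $1/G_1^2$ in place of $\mu_F/(8G_1^4)$. Here $G_1$ bounds the score and $\mu_F$ bounds the Fisher matrix from below. Up to rounding, the NPG loop can thus be shortened by the factor $8G_1^2/\mu_F$.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Where the two proofs differ. Both use the standard KL-potential argument for the actor and the standard projected-SGD inequality for the critic.}
\label{tab:comparison}
\smallskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{L{.2\textwidth}L{.44\textwidth}L{.26\textwidth}}
\toprule
&\citet{naskar2026dual}&\textbf{This proof}\\
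\midrule
Error measure&Bias and second moment&One norm\\
NPG recursion&Conditioning on the critic; closed form for the mean; perturbation identity with the inverse truncated Fisher matrix; drift inequality for the second moment&One contraction\\
NPG truncation bias&Fisher tail, gradient tail, and an upper bound on the trajectory length&One use of Cauchy--Schwarz\\
Critic approximation&Carried through the NPG recursion&Outside the recursion\\
NPG stepsize&At most $\mu_F/(8G_1^4)$&At most $1/G_1^2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

\paragraph{General-utility reinforcement learning:}
The policy gradient and dual formulation of RLGU come from \citet{zhang2020}. \citet{ganesh2026} reach the $\epsilon^{-2}$ rate for concave functions of finitely many returns. The algorithm, assumptions and theorem considered here are due to \citet{naskar2026dual}, whose proof is the only earlier one we know.

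\paragraph{Bias-sensitive NPG analysis:}
Our actor step uses the performance-difference identity \citep{kakade2002} and the KL potential of \citet{agarwal2021}. \citet{mondal2024} observed that only the conditional mean of the direction enters the first-order term. Later analyses built on this observation bound bias and mean-square error separately \citep{ganesh2025,ganesh2026,naskar2026hier}. Inner stepsizes of order $1/G_1^2$ are familiar when the reward is known \citep{liu2020,mondal2024}.

\paragraph{Multilevel and stochastic-approximation tools:}
Our critic step uses the weighted telescoping of \citet{lacoste2012}. It then follows the calculation of \citet[Proposition~1]{asi2021}, who applied the estimator of \citet{blanchet2015} to SGD outputs. Mean-square contraction by random matrices is standard for the randomized Kaczmarz method and for linear stochastic approximation \citep{strohmer2009,durmus2021}. For vectors, $\cN$ is a rescaling of the usual root-mean-square error of a Monte Carlo average \citep{giles2015}. What we add is to run the solver's recursion directly in this norm, around a target that makes this sufficient.

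\section{Problem Setup}

Consider a discounted MDP $(\mathcal S,\mathcal A,\mathcal P,\rho,\gamma)$ with compact metric state and action spaces and $\gamma\in(0,1)$. The policies $\pi_\theta$, $\theta\in\mathbb R^d$, have differentiable densities with a common support. Write $x=(s,a)$, and let $(x_t)_{t\ge0}$ be a trajectory of $\pi_\theta$ started from $\rho$. Let $\tau$ be an independent time with $\mathbb P(\tau=t)=(1-\gamma)\gamma^t$ for $t\ge0$, so that
\begin{equation}\label{e:tau}
\mathbb P(\tau\ge B)=\gamma^B,\qquad
\E(\tau+1)=\frac1{1-\gamma},\qquad
\E(\tau+1)^2\le\frac2{(1-\gamma)^2}.
\end{equation}
The occupancy measure $\lambda_\theta$ is the law of $x_\tau$. The utility $F$ is defined on a convex set of probability measures that contains all occupancies. Fix a maximizer $\theta^*$ of $J$, and put $\lambda^*=\lambda_{\theta^*}$ and $F^*=F(\lambda^*)$. Optimality of $\theta^*$ is never used, so it may be any comparator that meets the assumptions.

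\begin{assump}[Concavity and Differentiability]\label{a:utility}
$F$ is concave. At each $\lambda_\theta$, its directional derivatives are given by integration against a bounded function $r_\theta$, and the chain rule applies to $\theta\mapsto F(\lambda_\theta)$.
\end{assump}

Throughout, $\|\cdot\|$ denotes the Euclidean norm of a vector and the supremum norm of a function.

\subsection{Natural Policy Gradient}

Let $u_\theta(x)=\nabla_\theta\log\pi_\theta(a\mid s)$ and $U_t=\sum_{j=0}^tu_\theta(x_j)$. The Fisher matrix and the policy gradient for a bounded reward $v$ are
\[
\cI(\theta)=\E\big[u_\theta(x_\tau)u_\theta(x_\tau)^\top\big],\qquad
g_\theta(v)=\E\big[v(x_\tau)U_\tau\big].
\]
The chain rule and the likelihood-ratio formula give $\nabla J(\theta)=g_\theta(r_\theta)$ \citep{zhang2020}. The natural gradient is therefore $w^*(\theta)=\cI(\theta)^{-1}g_\theta(r_\theta)$. The value and advantage functions of $\pi_\theta$ for the reward $r_\theta$ are
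\[
V^\theta(s)=\E\Big[\sum_{t\ge0}\gamma^tr_\theta(x_t)\Bigm|s_0=s\Big],\qquad
A^\theta(x)=r_\theta(x)+\gamma\int V^\theta(s')\,\mathcal P(ds'\mid x)-V^\theta(s).
\]

\subsection{Pseudo-reward via Dual Representation}

The critic is built from a chosen concave functional $\Psi$ such that $F(\lambda_\theta)=\min_v\{\int v\,d\lambda_\theta-\Psi(v)\}$, with the minimum over bounded $v$ attained at $r_\theta$. Gradients of $\Psi$ are taken in $L_2(\nu)$, where $\nu$ is a reference measure of total mass $\nu_0\in(0,\infty)$. The proof needs only the properties of $\Psi$ stated in Section~\ref{s:main}.

\subsection{Neural Critic Estimation}

The critic is a network $r(x,\zeta)$ of width $m$, measurable in $x$ and differentiable in its weights $\zeta$. The weights stay in the closed ball $\Omega$ of radius $R$ about a fixed $\zeta_0$. Set
\[
\phi(x)=\nabla_\zeta r(x,\zeta_0),\qquad
r_{\rm lin}(x,\zeta)=r(x,\zeta_0)+\phi(x)^\top(\zeta-\zeta_0).
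\]
The architecture and activation enter only through the following bounds, assumed for all $x$ and all $\zeta\in\Omega$:
\begin{equation}\label{e:ntk}
|r(x,\zeta_0)|\le C_0,\qquad
\|\phi(x)\|\le C_\phi,\qquad
|r(x,\zeta)-r_{\rm lin}(x,\zeta)|\le\eta_m.
\end{equation}

\section{Algorithm}\label{s:algorithm}

We recall Algorithm~1 of \citet{naskar2026dual}. For $k=0,\dots,T-1$, it computes a reward $\widehat r_k$, then a direction $w_k$, and sets
\[
\theta_{k+1}=\theta_k+\alpha w_k.
\]
Every inner update below draws its own length-$B$ trajectory $(x_t)$ of $\pi_{\theta_k}$, started from $\rho$. All trajectories, oracle calls and level draws use fresh independent randomness.

\subsection{Critic Estimator}

\paragraph{Vanilla Critic Subroutine.}
Given $\zeta\in\Omega$, an oracle returns a random vector $Z_\Psi(\zeta)$ with
\begin{equation}\label{e:oracle}
\E Z_\Psi(\zeta)=\int\phi\;\nabla\Psi(r(\cdot,\zeta))\,d\nu,\qquad
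\E\|Z_\Psi(\zeta)\|^2\le S_\Psi^2.
\end{equation}
Each outer iteration restarts from $\zeta_0$ and, with $\Pi_\Omega$ the Euclidean projection, runs
\[
\zeta_{h+1}=\Pi_\Omega(\zeta_h-\beta_{\zeta,h}\widehat v_h),\qquad
\widehat v_h=(1-\gamma)\sum_{t<B}\gamma^t\phi(x_t)-Z_\Psi(\zeta_h).
\]

\paragraph{MLMC Critic Function.}
Let $H_{\max}=2^n$ and $r^{(H)}=r(\cdot,\zeta_H)$. Draw a level $\ell$ with $\mathbb P(\ell=j)=2^{-j}$ for $j\ge1$. Run the subroutine just long enough to form
\begin{equation}\label{e:mlmc}
\widehat r_k=r^{(1)}+\mathbf 1_{\{\ell\le n\}}\,2^\ell\big(r^{(2^\ell)}-r^{(2^{\ell-1})}\big).
\end{equation}

\subsection{NPG Estimator}

The trajectory of the $h$-th NPG update defines
\[
\hI_h=(1-\gamma)\sum_{t<B}\gamma^tu_{\theta_k}(x_t)u_{\theta_k}(x_t)^\top,\qquad
\widehat g_h(v)=(1-\gamma)\sum_{t<B}\gamma^tv(x_t)U_t.
\]
The direction is $w_k=w^k_{H_w}$, where $w_0^k=0$ and
\begin{equation}\label{e:npg}
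w^k_{h+1}=w^k_h-\beta_w\big(\hI_hw^k_h-\widehat g_h(\widehat r_k)\big).
\end{equation}

\section{Assumptions and Main Result}\label{s:main}

The following conditions are imposed uniformly over the policies considered, including those on the segments between successive iterates.

\begin{assump}[KL Potential]\label{a:kl}
$\Phi_0:=\E_{(s,a)\sim\lambda^*}\mathrm{KL}\big(\pi_{\theta^*}(\cdot\mid s)\,\|\,\pi_{\theta_0}(\cdot\mid s)\big)$ is finite.
\end{assump}

\begin{assump}[Score Function]\label{a:score}
For every $x$, the map $\theta\mapsto u_\theta(x)$ is $G_2$-Lipschitz and $\|u_\theta(x)\|\le G_1$.
\end{assump}

\begin{assump}[Fisher Non-Degeneracy]\label{a:fisher}
$\cI(\theta)\succeq\mu_FI$, where $\mu_F>0$.
\end{assump}

\begin{assump}[Transferred Compatibility]\label{a:transfer}
$\int(u_\theta^\top w^*(\theta)-A^\theta)^2\,d\lambda^*\le\eb$.
\end{assump}

\begin{assump}[Uniform Dual Stability]\label{a:dual}
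On a convex set containing $r(\cdot,\zeta)$ and $r_{\rm lin}(\cdot,\zeta)$ for all $\zeta\in\Omega$, $\Psi$ is $\mu_c$-strongly concave and has an $L_c$-Lipschitz gradient, both in $L_2(\nu)$. The oracle satisfies~\eqref{e:oracle}.
\end{assump}

\begin{assump}[Gram Matrix Non-Degeneracy]\label{a:gram}
$\int\phi\phi^\top d\nu\succeq\kappa I$, where $\kappa>0$.
\end{assump}

By the last two assumptions, the linearized dual objective
\[
f_\theta(\zeta)=\int r_{\rm lin}(\cdot,\zeta)\,d\lambda_\theta-\Psi(r_{\rm lin}(\cdot,\zeta))
\]
is strongly convex on $\Omega$ with constant $\mu=\mu_c\kappa$. Let $\zeta^*_\theta$ be its minimizer over $\Omega$. We call $\bar r_\theta=r_{\rm lin}(\cdot,\zeta_\theta^*)$ the critic's \emph{population target}.

\begin{assump}[Critic Approximation Error]\label{a:app}
$\|r_\theta-\bar r_\theta\|^2_{L_2(\lambda_\theta)}\le\ea$.
\end{assump}

\paragraph{Discussion of assumptions.}
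All of these conditions are assumed by \citet{naskar2026dual}. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that depends only on
\[
\Phi_0,\ G_1,\ G_2,\ \mu_F,\ \mu,\ L_c,\ \nu_0,\ S_\Psi,\ C_0,\ C_\phi,\ R.
\]
Such a constant has no further dependence on $T$, $\gamma$, $\beta_w$, $\eta_m$, $\ea$ or $\eb$.

\begin{theorem}[Global convergence]\label{thm:main}
Let \eqref{e:ntk} and Assumptions~\ref{a:utility}--\ref{a:app} hold. Given an integer $T\ge2$ and any $0<\beta_w\le1/G_1^2$, run the algorithm of Section~\ref{s:algorithm} with
\begin{gather*}
H_{\max}=2^{\lceil\log_2T\rceil},\qquad
B=\left\lceil\frac{\max\{2\log T,\log(2G_1^2/\mu_F)\}}{\log(1/\gamma)}\right\rceil,\qquad
H_w=\left\lceil\frac{4\log T}{\mu_F\beta_w}\right\rceil,\\
\beta_{\zeta,h}=\frac2{\mu(h+2)},\qquad
\alpha=\frac{1-\gamma}{\sqrt{TV_T}},\qquad
V_T=1+\log(2H_{\max})+H_{\max}(\eta_m^2+\gamma^{2B}).
\end{gather*}
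Then, for a constant $C\lesssim1$,
\begin{equation}\label{e:main}
\mathcal G_T:=F^*-\frac1T\sum_{k=0}^{T-1}\E F(\lambda_{\theta_k})
\le\sqrt{\eb}+\frac C{1-\gamma}\left(\sqrt{\ea}+\eta_m+\sqrt{\frac{1+\log T}T}\right).
\end{equation}
\end{theorem}

Theorem~1 of \citet{naskar2026dual} is the case $\beta_w\le\min\{1/G_1^2,\mu_F/(8G_1^4)\}$.

\begin{remark}[Expected Sample Complexity]
Forming \eqref{e:mlmc} takes $\sum_{j=1}^n2^{-j}2^j+2^{-n}\le n+1$ updates on average. In expectation the algorithm thus uses at most $TB(H_w+n+1)$ transitions and $T(n+1)$ oracle calls. With the problem constants and $\beta_w$ fixed, $\widetilde{\mathcal O}(\epsilon^{-2})$ of each bring the statistical term in \eqref{e:main} below $\epsilon$.
\end{remark}

\section{Proof Outline}

Let $\E_k$ denote expectation given everything before outer iteration $k$. For a random vector or random bounded function $X$, define\footnote{Expectations of functions are pointwise. Given $\ell$, each supremum norm below is a supremum of continuous functions of finitely many critic iterates, and so is measurable.}
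\begin{equation}\label{e:norm}
\cN_k(X)=\big(T\|\E_kX\|^2+\E_k\|X\|^2\big)^{1/2}.
\end{equation}
This is a Euclidean combination of two seminorms, so it obeys the triangle inequality. We measure errors from the population target and its exact natural gradient,
\[
\bar r_k=\bar r_{\theta_k},\qquad
\bar w_k=\cI(\theta_k)^{-1}g_{\theta_k}(\bar r_k),
\]
both of which are determined by $\theta_k$. Since $\|U_t\|\le G_1(t+1)$, \eqref{e:tau} and Cauchy--Schwarz give
\begin{equation}\label{e:gamma}
\big(\E\|U_\tau\|^2\big)^{1/2}\le\Gamma:=\frac{\sqrt2\,G_1}{1-\gamma},\qquad
\|\cI(\theta)^{-1}g_\theta(v)\|\le\frac\Gamma{\mu_F}\|v\|_{L_2(\lambda_\theta)}.
\end{equation}
The three lemmas below hold under the hypotheses of Theorem~\ref{thm:main}.

\paragraph{Step 1. Actor Analysis:}
The KL-potential argument reduces the theorem to a bound on a single quantity. Both $\eb$ and $\ea$ appear in this step only (Appendix~\ref{app:actor}).

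\begin{lemma}[Optimality Gap]\label{lem:actor}
If a number $\Lambda$ satisfies $\|\bar w_k\|+\cN_k(w_k-\bar w_k)\le\Lambda$ almost surely for all $k$, then
\[
\mathcal G_T\le\sqrt{\eb}+\frac{G_1\Gamma}{\mu_F}\sqrt{\ea}
+\frac{G_1\Lambda}{\sqrt T}+\frac{G_2\alpha\Lambda^2}2+\frac{\Phi_0}{\alpha T}.
\]
\end{lemma}

\paragraph{Step 2. NPG Analysis:}
The solver contracts in $\cN_k$, so its output error is controlled by its input error (Appendix~\ref{app:npg}).

\begin{lemma}[NPG Bound]\label{lem:npg}
$\displaystyle\|\bar w_k\|+\cN_k(w_k-\bar w_k)\lesssim\frac{1+\cN_k(\widehat r_k-\bar r_k)}{1-\gamma}$.
\end{lemma}

\paragraph{Step 3. Dual-Critic Analysis:}
The input error is bounded by one dyadic sum of mean-square SGD errors (Appendix~\ref{app:critic}).

\begin{lemma}[Critic Bound]\label{lem:critic}
$\cN_k(\widehat r_k-\bar r_k)^2\lesssim V_T$.
\end{lemma}

\paragraph{Step 4. Matching the Scales:}
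Steps 2 and 3 give $\Lambda$ of order $\sqrt{V_T}/(1-\gamma)$. The prescribed $\alpha$ then gives the last three terms in Lemma~\ref{lem:actor} the same order (Appendix~\ref{app:main}).

\appendix

\section{Optimality Gap: Proof of Lemma~\ref{lem:actor}}\label{app:actor}

Write $\theta=\theta_k$ and $b=\int u_\theta\,d\lambda^*$, so that $\|b\|\le G_1$. In the discounted sum of $A^\theta$ along a trajectory of $\pi_{\theta^*}$, the expected value terms telescope. Hence
\[
\int A^\theta d\lambda^*=\int r_\theta\,d\lambda^*-(1-\gamma)\int V^\theta d\rho
=\int r_\theta\,d(\lambda^*-\lambda_\theta)\ge F^*-F(\lambda_\theta),
\]
where the inequality is concavity. By Assumption~\ref{a:transfer}, the left side is at most $\sqrt{\eb}+b^\top w^*(\theta)$. Taking $v=r_\theta-\bar r_\theta$ in \eqref{e:gamma} gives $\|w^*(\theta)-\bar w_k\|\le\Gamma\sqrt{\ea}/\mu_F$. The hypothesis gives $\|\bar w_k-\E_kw_k\|\le\Lambda/\sqrt T$. Therefore
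\begin{equation}\label{e:gap}
F^*-F(\lambda_{\theta_k})\le\sqrt{\eb}+\frac{G_1\Gamma}{\mu_F}\sqrt{\ea}+\frac{G_1\Lambda}{\sqrt T}+b^\top\E_kw_k.
\end{equation}

Let $\Phi_k=\int\log(\pi_{\theta^*}/\pi_{\theta_k})\,d\lambda^*$. It is an average of KL divergences, so $\Phi_k\ge0$. The hypothesis also gives $\E_k\|w_k\|^2\le\Lambda^2$, and each $\Phi_k$ is integrable because $|\Phi_{k+1}-\Phi_k|\le\alpha G_1\|w_k\|$. As the score is $G_2$-Lipschitz, $\Phi_k-\Phi_{k+1}\ge\alpha b^\top w_k-\frac12G_2\alpha^2\|w_k\|^2$. Thus
\[
b^\top\E_kw_k\le\frac{\Phi_k-\E_k\Phi_{k+1}}\alpha+\frac{G_2\alpha\Lambda^2}2.
\]
Substitute this in \eqref{e:gap}, take expectations, and average over $k<T$.\proofend

\section{NPG Analysis: Proof of Lemma~\ref{lem:npg}}\label{app:npg}

Condition on the past of iteration $k$, and drop the index $k$ from $\E_k,\cN_k,\theta_k,\widehat r_k,\bar r_k,\bar w_k$. By \eqref{e:ntk}, $\|\bar r\|\le C_0+C_\phi R$. So \eqref{e:gamma} gives $\|\bar w\|\lesssim1/(1-\gamma)$. By \eqref{e:npg}, the error $z_h=w_h^k-\bar w$ satisfies
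\begin{equation}\label{e:rec}
z_{h+1}=M_hz_h+\beta_w\,\widehat g_h(\widehat r-\bar r)+\beta_wY_h,\qquad
M_h=I-\beta_w\hI_h,\quad Y_h=\widehat g_h(\bar r)-\hI_h\bar w.
\end{equation}
The $h$-th trajectory is independent of $(z_h,\widehat r)$. We bound the three terms in $\cN$.

\paragraph{Contraction.}
Put $c=\beta_w\mu_F/4$; then $c\le1/4$ because $\mu_F\le G_1^2$. We have $0\preceq\hI_h\preceq G_1^2I$, and the choice of $B$ gives $\E\hI_h\succeq\cI(\theta)-G_1^2\gamma^BI\succeq\frac12\mu_FI$. Hence $0\preceq M_h\preceq I$ and
\[
0\preceq\E[M_h^2]\preceq\E M_h\preceq(1-2c)I.
\]
By independence,
\[
\cN(M_hz_h)^2=T\|(\E M_h)(\E z_h)\|^2+\E\big[z_h^\top\E[M_h^2]\,z_h\big]
\le(1-2c)\,\cN(z_h)^2\le(1-c)^2\cN(z_h)^2.
\]

\paragraph{Critic term.}
The map $\widehat g_h$ is linear, and $\|\widehat g_h(v)\|\le G_1\E(\tau+1)\|v\|\le\Gamma\|v\|$ on every trajectory. Independence and Fubini's theorem give $\E\,\widehat g_h(\widehat r-\bar r)=\E\,\widehat g_h(\E\widehat r-\bar r)$. Consequently
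\[
\cN\big(\widehat g_h(\widehat r-\bar r)\big)\le\Gamma\,\cN(\widehat r-\bar r).
\]

\paragraph{Sampling term.}
Continue the $h$-th trajectory indefinitely, take an independent time $\tau$ as in \eqref{e:tau}, and set
\[
\xi=\bar r(x_\tau)U_\tau-u_\theta(x_\tau)u_\theta(x_\tau)^\top\bar w.
\]
Then $Y_h$ is the conditional expectation of $\mathbf 1_{\{\tau<B\}}\xi$ given the trajectory. The definition of $\bar w$ says that $\E\xi=0$, so $\E Y_h=-\E[\mathbf 1_{\{\tau\ge B\}}\xi]$. Apply Cauchy--Schwarz to this mean and Jensen's inequality to $\E\|Y_h\|^2$. Since $\gamma^B\le T^{-2}$,
\[
\cN(Y_h)^2\le(T\gamma^B+1)\,\E\|\xi\|^2\le2\big(\Gamma\|\bar r\|+G_1^2\|\bar w\|\big)^2\lesssim\frac1{(1-\gamma)^2}.
\]

\medskip
The triangle inequality in \eqref{e:rec} now gives
\[
\cN(z_{h+1})\le(1-c)\,\cN(z_h)+\beta_w\Delta,\qquad
\Delta\lesssim\frac{1+\cN(\widehat r-\bar r)}{1-\gamma},
\]
with $\Delta$ independent of $h$. We have $\cN(z_0)=\sqrt{T+1}\,\|\bar w\|$ and $(1-c)^{H_w}\le1/T$. Iterating yields $\cN(z_{H_w})\le\|\bar w\|+4\Delta/\mu_F$, which proves the lemma.\proofend

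\section{Dual Critic Analysis: Proof of Lemma~\ref{lem:critic}}\label{app:critic}

Keep the conditioning and notation of Appendix~\ref{app:npg}, and put $q=\eta_m^2+\gamma^{2B}$. We may regard the critic as running for $H_{\max}=2^n$ steps independently of $\ell$, since unused updates do not affect \eqref{e:mlmc}.

Given the earlier updates, $\widehat v_h$ has second moment at most $S^2$, where $S=C_\phi+S_\Psi$. Its mean differs from
\[
\nabla f_\theta(\zeta_h)=\int\phi\,d\lambda_\theta-\int\phi\;\nabla\Psi(r_{\rm lin}(\cdot,\zeta_h))\,d\nu
\]
by at most $\delta=C_\phi(\gamma^B+\nu_0L_c\eta_m)$. Indeed, truncation changes the first integral by at most $C_\phi\gamma^B$. Replacing $r_{\rm lin}$ by $r$ changes the second by at most $(\sqrt{\nu_0}\,C_\phi)(L_c\sqrt{\nu_0}\,\eta_m)$, by Cauchy--Schwarz in $L_2(\nu)$.

Strong convexity and optimality of $\zeta_\theta^*$ on $\Omega$ give $\langle\nabla f_\theta(\zeta),\zeta-\zeta_\theta^*\rangle\ge\mu\|\zeta-\zeta_\theta^*\|^2$ for $\zeta\in\Omega$. Let $D_h=\E\|\zeta_h-\zeta_\theta^*\|^2$. Nonexpansiveness of $\Pi_\Omega$ and the inequality $2\delta\sqrt{D_h}\le\mu D_h+\delta^2/\mu$ yield
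\begin{align*}
D_{h+1}&\le D_h-2\beta_{\zeta,h}\big(\mu D_h-\delta\sqrt{D_h}\big)+\beta_{\zeta,h}^2S^2\\
&\le\frac h{h+2}D_h+\frac{2\delta^2}{\mu^2(h+2)}+\frac{4S^2}{\mu^2(h+2)^2}.
\end{align*}
Multiply by $(h+1)(h+2)$ and sum over $0\le h<H$. The terms $h(h+1)D_h$ telescope, leaving $\mu^2D_H\le\delta^2+4S^2/(H+1)$ for $H\ge1$. By \eqref{e:ntk}, the function $e_j=r^{(2^j)}-\bar r$ has $\|e_j\|\le\eta_m+C_\phi\|\zeta_{2^j}-\zeta_\theta^*\|$. Hence
\begin{equation}\label{e:level}
\E\|e_j\|^2\lesssim2^{-j}+q.
\end{equation}

By \eqref{e:mlmc}, $\widehat r-\bar r=e_0+\mathbf 1_{\{\ell\le n\}}2^\ell(e_\ell-e_{\ell-1})$. Its mean telescopes to $\E e_n$, and $T\le2^n$. Therefore
\begin{align*}
\cN(\widehat r-\bar r)^2
&\le2^n\E\|e_n\|^2+2\E\|e_0\|^2+2\sum_{j=1}^n2^j\E\|e_j-e_{j-1}\|^2\\
&\lesssim\sum_{j=0}^n2^j\E\|e_j\|^2
\overset{\eqref{e:level}}{\lesssim}n+1+H_{\max}q\lesssim V_T.
\end{align*}
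This is the claimed bound.\proofend

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Since $V_T\ge1$, Lemmas~\ref{lem:npg} and~\ref{lem:critic} allow us to apply Lemma~\ref{lem:actor} with $\Lambda=C'\sqrt{V_T}/(1-\gamma)$ for a constant $C'\lesssim1$. With $\alpha=(1-\gamma)/\sqrt{TV_T}$, it gives
\[
\mathcal G_T\le\sqrt{\eb}+\frac1{1-\gamma}\left[\frac{\sqrt2\,G_1^2}{\mu_F}\sqrt{\ea}
+\Big(G_1C'+\frac{G_2C'^2}2+\Phi_0\Big)\sqrt{\frac{V_T}T}\,\right].
\]
Finally, $H_{\max}<2T$ and $\gamma^B\le T^{-2}$ imply $V_T/T\lesssim(1+\log T)/T+\eta_m^2$, and \eqref{e:main} follows.\proofend

\end{document}
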